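# A Cube-Root Error Floor for Fixed-Precision Embeddings in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence bounds for vertical federated learning (VFL) with directly compressed embeddings contain an error term that does not decay during training. We determine its best possible size, up to logarithmic factors, for one client and a fixed server head. The server evaluates the loss and its gradient only on a codebook of $b$ bits per coordinate, chosen before the sample is drawn.

Let $k\le d$ be the embedding and parameter dimensions, and let $\rho=\sqrt k\,2^{-b}\le1$. Suppose both models are 1-Lipschitz and the population loss is $L$-smooth, with $L\ge1$. Put $G=\min\{1,H\rho\}$, where $H\le\infty$ bounds the server's curvature. If $k$ exceeds a polylogarithm of $L$, $2^b$ and $1/G$, the best gradient norm that polynomially many queries can guarantee is

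$$\tilde\Theta\Big(\min\big\{G,\ (LG^2\rho\sqrt k)^{1/3},\ (LG\rho\sqrt d)^{1/2}\big\}\Big).$$

A hybrid of first-order and zeroth-order estimation attains this value. The floor falls to $\tilde\Theta(\min\{G,(LG\rho\sqrt k)^{1/2}\})$ if every sample loss is $L$-smooth, or if the client may run its own model exponentially many times.

## Introduction

VFL-CZOFO, due to Wang et al. [1], compresses the embeddings, estimates the gradient at the cut layer from loss values, and backpropagates inside each client. Its bound on the squared gradient norm contains a term of order $H^2\mathcal E$, where $\mathcal E$ is the mean squared compression error [1, supplement, Eq. (57)]. For a $b$-bit uniform quantizer, this is a floor of order $H\rho$ on the gradient norm. It says nothing about a ReLU server, for which $H=\infty$.

We ask how far this floor can be lowered by any use of the same loss values, gradients and Jacobians. The answer is given by

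$$\varepsilon_3=\min\big\{G,\ (LG^2\rho\sqrt k)^{1/3},\ (LG\rho\sqrt d)^{1/2}\big\},\qquad \varepsilon_2=\min\big\{G,\ (LG\rho\sqrt k)^{1/2}\big\}.$$

All results concern the model of Section B. The lower bounds allow $Q$ queries and require $k\ge2\Lambda^2$, where $\Lambda=\Theta(b+\log(kQ))$.

- **Lower bound.** When the population loss is smooth, every protocol has worst-case error $\Omega(\varepsilon_3/\Lambda^2)$ (Theorem C.6).
- **Matching protocol.** Error $O(\varepsilon_3)$ is attainable with $\mathrm{poly}(k,L,1/\varepsilon_3)$ queries (Theorem D.5). The protocol uses loss values along the leading Jacobian directions in parameter space, and backpropagation elsewhere.
- **Two ways to remove the cube root.** If every sample loss is smooth, as in [1], the floor is $\varepsilon_2$ up to logarithms. The same holds under population smoothness if local queries are unlimited (Theorems C.7 and D.6).

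For $H\rho\le1$, the floor $H\rho$ is therefore optimal up to logarithms when $H\le L\sqrt k$, and it can be improved when $H\gg L\sqrt k$. For $H=\infty$, $L=1$, $k2^{-b}\le1$ and large $d$, the floor is $(k2^{-b})^{1/3}$ up to logarithms. Halving the gradient norm then costs about three bits per coordinate.

The main difficulty is the lower bound. The client sees its exact embedding and Jacobian at any points it chooses, and the true gradient passes through that Jacobian. We construct a client model that carries the descent direction under a one-time pad. The server can decode the pad only near the exact embedding, which the codebook misses.

## A Notation Table

| Symbol | Meaning |
|---|---|
| $w\in\mathbb R^d$, $\xi$ | Client parameter and random sample |
| $h_\xi:\mathbb R^d\to[-1,1]^k$ | Client model; $k$ is called $d_h$ in [1] |
| $f_\xi:\mathbb R^k\to\mathbb R$ | Server loss, including the label |
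| $F(w)=\mathbb E f_\xi(h_\xi(w))$ | Population loss |
| $b$, $\rho=\sqrt k\,2^{-b}$ | Bits per coordinate and scale of the compression error |
| $G=\min\{1,H\rho\}$ | Scale of the gradient error at the server |
| $P_V$ | Orthogonal projection onto a subspace $V$ |
| $c,C$ | Positive absolute constants, which may change between lines |

Norms are Euclidean or spectral. Throughout, $b\ge1$ is an integer, $d\ge k$, $L\ge1$ and $\rho\le1$. All models are jointly measurable, and $\mathbb E|f_\xi(0)|<\infty$.

## B Assumptions

Assumptions B.1 and B.2 are normalized forms of the gradient and Hessian bounds used in [1, 2].

**Assumption B.1. Lipschitz Models:** Every $h_\xi$ and every $f_\xi$ is 1-Lipschitz.

**Assumption B.2. Server Curvature:** Every $\nabla f_\xi$ is $H$-Lipschitz, where $H\in(0,\infty]$. The value $H=\infty$ imposes no condition.

We consider two levels of smoothness in $w$. Assumption B.3 allows sample losses whose kinks are averaged out by the data. Assumption B.4 is the stronger condition used in [1], and we impose it only where stated.

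**Assumption B.3. Smooth Population Loss:** $\nabla F$ is $L$-Lipschitz.

**Assumption B.4. Smooth Sample Losses:** Every $\nabla(f_\xi\circ h_\xi)$ is $L$-Lipschitz.

**Definition B.5. Fixed-Precision Protocol.** A $(b,Q)$-protocol is a randomized adaptive algorithm that performs each of the following operations at most $Q$ times.

1. *Draw.* It chooses a codebook $\mathcal C_i\subset\mathbb R^k$ of at most $2^{bk}$ points. A fresh sample $\xi_i$ is then drawn, and is accessible only through queries.
2. *Client query.* For any drawn sample $i$ and any $w$, it receives $h_{\xi_i}(w)$ and the Jacobian, if that exists.
3. *Server query.* For any drawn sample $i$ and any $z\in\mathcal C_i$, it receives $f_{\xi_i}(z)$ and the gradient, if that exists.

It outputs $\hat w$, and its *error* is $(\mathbb E\|\nabla F(\hat w)\|^2)^{1/2}$. A *locally unbounded* $(b,Q)$-protocol may make any finite number of client queries.

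This definition allows vector quantizers, codebooks learned from earlier samples, and repeated use of a sample. It also covers VFL-CZOFO with one client, a fixed head and a compressor with $2^{bk}$ possible outputs. Its random perturbations can be drawn in advance, so they enlarge the codebook by a factor of at most $Q+1$. This costs one more bit per coordinate when $Q<2^k$.

## C Lower Bound Analysis

Let

$$\Lambda=\lceil C_0(b+\log(kQ))\rceil,\qquad\text{and assume } k\ge2\Lambda^2. \tag{1}$$

The absolute constant $C_0$ is sufficiently large and is chosen after all other constants. In this section, a *smooth* auxiliary function means a $C^\infty$ function.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\varphi(x)=x\chi(x)$. For a small absolute constant $c_1\le1$, set

$$K=\Big\lfloor\frac{k}{2\Lambda^2}\Big\rfloor,\qquad r=\frac{\rho}{24},\qquad \theta=\frac r\Lambda,\qquad \gamma=c_1\min\{1,H\theta\}.$$

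Then

$$\sqrt K\ge\frac{\sqrt k}{2\Lambda},\qquad \theta=\frac{\rho}{24\Lambda},\qquad \gamma\ge\frac{cG}{\Lambda}. \tag{2}$$

### C.1 Construct the Server

Split the embedding as

$$z=(z_0,z_1,\dots,z_K,z_*)\in\mathbb R\times(\mathbb R^\Lambda)^K\times\mathbb R^{k_*}.$$

Here $k_*=k-1-K\Lambda\ge k(1-1/\Lambda)\ge kb/(b+1)\ge k/2$.

Let $\zeta$ be uniform on $[-1,1]^{k_*}$. Let $D_1,\dots,D_K:\mathbb R^\Lambda\to\mathbb R$ be smooth *decoders* whose gradients and Hessians are bounded by an absolute constant. Define

$$U(z)=\frac1{\sqrt K}\sum_{l=1}^KD_l(z_l/\theta),\qquad \Gamma(z_*)=\chi\big(2\|z_*-\zeta\|^2/r^2\big),$$

$$f(z)=\frac{z_0}2+\gamma\theta\Big[U(z)-\big(1-\Gamma(z_*)\big)\,\Lambda\varphi\big(U(z)/\Lambda\big)\Big]. \tag{3}$$

**Lemma C.1. Gated Server.**

1. $f$ is 1-Lipschitz and $\nabla f$ is $H$-Lipschitz.
2. If $z_*=\zeta$, then $f(z)=z_0/2+\gamma\theta U(z)$.
3. If $\|z_*-\zeta\|>r$ and $|U(z)|<\Lambda$, then $f$ equals $z_0/2$ in a neighbourhood of $z$.
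4. A fixed codebook contains a point with $\|z_*-\zeta\|\le r$ with probability at most $2^{-k}$.

*Proof:* Both $U$ and $\Lambda\varphi(U/\Lambda)$ have gradient norm at most $C/\theta$ and Hessian norm at most $C/\theta^2$. The latter function is bounded by $2\Lambda$. Also $\|\nabla\Gamma\|\le C/r$ and $\|\nabla^2\Gamma\|\le C/r^2$.

Since $\Lambda/r=1/\theta$, the product rule gives $\|\nabla f\|\le\frac12+C\gamma$ and $\|\nabla^2f\|\le C\gamma/\theta$. Part 1 follows for small $c_1$. Parts 2 and 3 follow directly from (3).

A ball of radius $r$ in $\mathbb R^{k_*}$ has volume at most $(r\sqrt{2\pi e/k_*})^{k_*}$. The probability in part 4 is therefore at most

$$2^{bk}\Big(\frac{\sqrt{\pi e}}{24}\,2^{-b}\Big)^{k_*}\le2^{bk}\,2^{-(b+1)k_*}\,4^{-k_*}\le2^{-k}.\qquad\square$$

### C.2 Lemmas for One Block

Fix an integer $1\le n\le e^\Lambda$. For $y\in\mathbb R^n$ and $v\in\{\pm n^{-1/2}\}^{2n}$, define

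$$q(y)=(\sin y_1,\dots,\sin y_n,\cos y_1,\dots,\cos y_n),\qquad \Phi_v(y)=\langle v,q(y)\rangle.$$

The Jacobian of $q$ has norm 1. Since $\partial_i\Phi_v=v_i\cos y_i-v_{n+i}\sin y_i$, every $y$ satisfies

$$\|\nabla\Phi_v(y)\|^2\le2,\qquad \|\nabla^2\Phi_v(y)\|\le\sqrt{2/n},\qquad \mathbb E_v\|\nabla\Phi_v(y)\|^2=1, \tag{4}$$

where $v$ is uniform in the expectation. Thus $\Phi_v$ has little curvature, but a point chosen without knowledge of $v$ has a large gradient.

We will represent $\Phi_v$ approximately as an average over *cells* $\sigma\in\{\pm1\}^{2n}$, with weights

$$\pi_\sigma(y)=\prod_{j=1}^{2n}\frac{2+\sigma_jq_j(y)}4.$$

Under $\pi(y)$, the signs are independent and have mean $q(y)/2$. Each factor is at least $1/4$, so

$$\|\nabla\pi_\sigma\|\le C\sqrt n\,\pi_\sigma,\qquad \|\nabla^2\pi_\sigma\|\le Cn\,\pi_\sigma. \tag{5}$$

Put $\chi_0(t)=\chi(8(1-t)^2)$, so that $\chi_0(0)=0$ and $\chi_0(1)=1$. The next lemma is a smooth version of sampling by a Poisson race [13].

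**Lemma C.2. Random Cells.** There are random smooth functions $\omega_\sigma:\mathbb R^n\to[0,1]$, with pairwise disjoint closed supports, such that

$$\|\nabla\omega_\sigma\|\le C\sqrt n,\qquad \mathbb E\,\chi_0(\omega_\sigma(y))=\kappa\,\pi_\sigma(y)\quad\text{for all }y.$$

Here $\kappa\in(0,1]$ is an absolute constant.

*Proof:* For each $\sigma$, take an independent rate-one Poisson process $E_{\sigma,1}<E_{\sigma,2}<\cdots$. Define

$$p_\sigma(y)=\frac{\pi_\sigma(y)^2E_{\sigma,1}^{-2}}{\sum_{\sigma'}\pi_{\sigma'}(y)^2\sum_{j\ge1}E_{\sigma',j}^{-2}}.$$

The inner series converge almost surely, so $p_\sigma$ is smooth. We have $\sum_\sigma p_\sigma\le1$. Differentiating $\log p_\sigma$ and using (5) gives $\|\nabla p_\sigma\|\le C\sqrt n$.

Let $\omega_\sigma=\psi(p_\sigma)$, where $\psi:[0,1]\to[0,1]$ is smooth, zero on $[0,2/3]$ and one on $[3/4,1]$. The supports lie in the disjoint closed sets $\{p_\sigma\ge2/3\}$.

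Now fix $y$. By superposition, the points $E_{\sigma,j}/\pi_\sigma(y)$ form a rate-one Poisson process $t_1<t_2<\cdots$. Their labels $\sigma$ are independent with law $\pi(y)$, and are independent of the times.

If $\sigma$ is not the label of $t_1$, then $p_\sigma(y)\le1/2$. If it is, then $p_\sigma(y)=p^*:=t_1^{-2}/\sum_jt_j^{-2}$. The identity follows with

$$\kappa=\mathbb E\chi_0(\psi(p^*))\ge\Pr(p^*\ge3/4)>0.\qquad\square$$

Each cell will carry one bit, whose mean must lie in $[-1,1]$. Let $\operatorname{clip}$ denote truncation to this interval. The error caused by truncation is

$$R_v(y)=\Phi_v(y)-4\Lambda\sum_\sigma\pi_\sigma(y)\operatorname{clip}\Big(\frac{\langle v,\sigma\rangle}{2\Lambda}\Big).$$

Put $S_v=\chi(\Phi_v/\Lambda)R_v$.

**Lemma C.3. Truncation Error.** Everywhere, $\|\nabla S_v\|$ and $\|\nabla^2S_v\|$ are at most $e^{-\Lambda}$. The function $R_v-S_v$ is 2-Lipschitz, is bounded by $4\sqrt n$, and vanishes wherever $|\Phi_v|\le\Lambda$. For $n=1$, it vanishes identically.

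*Proof:* Let $\operatorname{ex}(x)=x-4\Lambda\operatorname{clip}(x/(4\Lambda))$. This function is 1-Lipschitz and vanishes on $[-4\Lambda,4\Lambda]$. We have

$$R_v(y)=\sum_\sigma\pi_\sigma(y)\operatorname{ex}(2\langle v,\sigma\rangle),\qquad |2\langle v,\sigma\rangle|\le4\sqrt n.$$

Hence $|R_v|\le4\sqrt n$, and $R_v=0$ when $n=1$.

Flipping one sign changes $\operatorname{ex}(2\langle v,\sigma\rangle)$ by at most $4/\sqrt n$. As a multilinear function of $q$, $R_v$ therefore has partial derivatives of size at most $1/\sqrt n$. This gives $\|\nabla R_v\|\le\sqrt2$.

Suppose $|\Phi_v(y)|\le2\Lambda$. A nonzero term in the sum then requires $|\langle v,\sigma\rangle-\Phi_v(y)/2|>\Lambda$. By Hoeffding's inequality, this event has $\pi(y)$-probability at most $2e^{-\Lambda^2/4}$. Using (5),

$$|R_v(y)|+\|\nabla R_v(y)\|+\|\nabla^2R_v(y)\|\le Cn^{3/2}e^{-\Lambda^2/4}.$$

The factor $\chi(\Phi_v/\Lambda)$ is supported on this region and has bounded first and second derivatives by (4). Since $n\le e^\Lambda$ and $\Lambda$ is large, the bounds on $S_v$ follow. They give the Lipschitz bound on $R_v-S_v$. The other claims follow from $R_v-S_v=(1-\chi(\Phi_v/\Lambda))R_v$. $\square$

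There are too many cells for the embedding to identify them, so each will receive a short random *name*.

**Lemma C.4. Names and Decoder.** There is a set $\mathcal A$ of at least $e^{\Lambda/8}/2$ unit vectors in $\mathbb R^\Lambda$ with the following property. For every table $s:\mathcal A\to\{\pm1\}$, the function

$$D^s(x)=\sum_{a\in\mathcal A}s(a)\big[\chi(8\|x-a\|^2)-\chi(8\|x+a\|^2)\big]$$

has gradient and Hessian bounded by $C$, and at most one bump is nonzero at any $x$. Moreover,

$$D^s(t\delta a)=\delta\,s(a)\,\chi_0(t)\qquad\text{for }t\in[0,1],\ \delta=\pm1,\ a\in\mathcal A.$$

*Proof:* Take a maximal subset of $\{\pm\Lambda^{-1/2}\}^\Lambda$ with $|\langle a,a'\rangle|\le1/2$ for distinct members. By Hoeffding's inequality, each member excludes at most a fraction $2e^{-\Lambda/8}$ of this cube. This proves the size bound.

The centres $\pm a$ are at mutual distance at least 1, and each bump vanishes outside the open ball of radius $1/2$ about its centre. This proves the derivative bounds and the disjointness. Finally, $t\delta a$ is at distance at least $\sqrt3/2$ from every centre other than $\delta a$. $\square$

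### C.3 Construct the Client

Set

$$\alpha=\frac{\gamma\kappa}{4\Lambda},\qquad n_*=\Big(\frac{\alpha}{L\theta\sqrt K}\Big)^{2/3},\qquad n=\max\big\{1,\lfloor\min\{n_*,d/K\}\rfloor\big\},$$

$$\ell=C_1\max\Big\{\theta\sqrt n,\ \Big(\frac{\alpha\theta}{L\sqrt{Kn}}\Big)^{1/2}\Big\},$$

where $C_1$ is a large absolute constant. We have $Kn\le d$ and $n\le1/\theta\le24\Lambda2^b\le e^\Lambda$.

Split the first $Kn$ coordinates of $w$ into blocks $w_l\in\mathbb R^n$, and put $y_l=w_l/\ell$. The other coordinates are unused.

An instance is indexed by $v=(v_1,\dots,v_K)$, with $v_l\in\{\pm n^{-1/2}\}^{2n}$. A sample consists of $\zeta$ and, for each block $l$, the following mutually independent objects:

- a family $(\omega_{l,\sigma})_\sigma$ from Lemma C.2;
- independent uniform names $a_{l,\sigma}\in\mathcal A$;
- independent bits $\beta_{l,\sigma}\in\{\pm1\}$ with mean $\operatorname{clip}(\langle v_l,\sigma\rangle/(2\Lambda))$;
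- a uniform table $s_l:\mathcal A\to\{\pm1\}$.

The server is (3) with $D_l=D^{s_l}$. The client uses the padded bits

$$\delta_{l,\sigma}=\beta_{l,\sigma}\,s_l(a_{l,\sigma}).$$

Its output $h_\xi(w)$ has components

$$z_0=\frac{2\alpha\theta}{\sqrt K}\sum_l(R_{v_l}-S_{v_l})(y_l),\qquad z_l=\theta\sum_\sigma\omega_{l,\sigma}(y_l)\,\delta_{l,\sigma}\,a_{l,\sigma},\qquad z_*=\zeta. \tag{6}$$

**Lemma C.5. Hard Instance.** Every such instance satisfies Assumptions B.1–B.3. Its population loss and gradient scale satisfy

$$F_v(w)=\frac{\alpha\theta}{\sqrt K}\sum_l(\Phi_{v_l}-S_{v_l})(y_l),\qquad \frac{\alpha\theta}{\ell}\ge\frac{c\,\varepsilon_3}{\Lambda^2}. \tag{7}$$

*Proof:* For each block,

$$\mathbb E D_l(z_l/\theta)\overset{1)}=\mathbb E\sum_\sigma\chi_0(\omega_{l,\sigma}(y_l))\,\beta_{l,\sigma}\overset{2)}=\frac{\kappa}{4\Lambda}(\Phi_{v_l}-R_{v_l})(y_l),$$

where 1) uses the disjoint supports and Lemma C.4, and 2) uses Lemma C.2 and the definition of $R_v$. Part 2 of Lemma C.1 now gives the formula for $F_v$.

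*Regularity.* The server is covered by Lemma C.1. The Jacobian of $(z_1,\dots,z_K)$ is block diagonal, with norm at most $C\theta\sqrt n/\ell$. The gradient of $z_0$ has norm at most $4\alpha\theta/\ell$. Thus $h_\xi$ is 1-Lipschitz for large $C_1$. By (4) and Lemma C.3,

$$\|\nabla^2F_v\|\le\frac{3\alpha\theta}{\ell^2\sqrt{Kn}}\le L.$$

*Range.* We have $\|z_l\|\le\theta\le1$. If $n=1$, then $z_0=0$. Otherwise $n\le n_*$, and

$$|z_0|\le8\alpha\theta\sqrt{Kn}\le\frac{8\alpha^2}{Ln}\le1.$$

*Gradient scale.* By definition,

$$\frac{\alpha\theta}{\ell}=\frac1{C_1}\min\Big\{\frac{\alpha}{\sqrt n},\ (L\alpha\theta\sqrt{Kn})^{1/2}\Big\}.$$

If $n_*<1$, the minimum equals $\alpha$. If $n_*\ge1$, the second term is the smaller one, and $n\ge\frac12\min\{n_*,d/K\}$. In both cases,

$$\frac{\alpha\theta}{\ell}\ge c\min\big\{\alpha,\ (L\alpha^2\theta\sqrt K)^{1/3},\ (L\alpha\theta\sqrt d)^{1/2}\big\}.$$

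Substituting (2) and $\alpha\ge cG/\Lambda^2$ completes the proof. $\square$

### C.4 Bound the Gradient from Below

**Theorem C.6.** Assume (1). For every $(b,Q)$-protocol, there is an instance satisfying Assumptions B.1–B.3, with infinitely differentiable client and server, on which

$$\Pr\Big(\|\nabla F(\hat w)\|\ge\frac{c\,\varepsilon_3}{\Lambda^2}\Big)\ge\frac14.$$

*Proof:* We couple the run on a uniformly random instance $v$ with an ideal run that does not involve $v$.

**The ideal run.** For each sample, draw $\zeta$, the functions $\omega$ and the names as above. Draw the signs $\delta_{l,\sigma}$ independently and uniformly. Answer client queries using (6) with $z_0\equiv0$, and answer server queries using $f(z)=z_0/2$.

A client query *visits* cell $\sigma$ in block $l$ of the queried sample if $y_l\in\operatorname{supp}\omega_{l,\sigma}$. It visits at most one cell per block. Its answer does not depend on the names or signs of the other cells.

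**The coupling.** Draw $v$ uniformly and then draw all bits $\beta$, independently of the ideal run. Define the table of each sample and block as follows. If some visited cell has name $a$, let $\sigma$ be the first such cell and set

$$s_l(a)=\delta_{l,\sigma}\beta_{l,\sigma}.$$

Give every remaining entry a fresh uniform sign.

To check the law of these tables, condition on the protocol's coins, on $v$, and on all $\zeta$, $\omega$, names and bits $\beta$. Reveal each sign $\delta$ only when its cell is first visited. Every assignment then selects an unassigned table entry using past information and gives it a fresh uniform sign. The completed tables are therefore independent and uniform under this conditioning.

We have thus constructed independent samples from instance $v$. Run the protocol on them with the same coins, and call this the real run.

**The bad events.** Consider four events, each evaluated at the operations of the ideal run.

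1. *Two distinct visited cells of the same sample and block share a name.* The name of a newly visited cell is uniform given the past. The probability is at most $KQ^2/|\mathcal A|\le2KQ^2e^{-\Lambda/8}$.

2. *A sample's codebook contains a point with $\|z_*-\zeta\|\le r$.* Each codebook is chosen before its sample. By Lemma C.1, the probability is at most $Q2^{-k}$.

3. *A client query has $|\Phi_{v_l}(y_l)|\ge\Lambda$ for some $l$.* The query is independent of $v$, and $\|q(y_l)\|^2=n$. Hoeffding's inequality bounds the probability by $2KQe^{-\Lambda^2/2}$.

4. *A server query has $|U(z)|\ge\Lambda$.* Condition on all variables of the ideal run. The $K$ tables of the queried sample are independent, since they use different blocks of $v$ and $\beta$ and different fresh signs. Every entry has mean zero, since $v_l$ is symmetric. Each $D_l(z_l/\theta)$ is one entry times a fixed number in $[-1,1]$. Hoeffding's inequality bounds the probability by $2Qe^{-\Lambda^2/2}$.

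For large $C_0$, these probabilities sum to at most $1/12$.

Suppose none of the events occurs. Excluding event 1 ensures that the real padded bits of all visited cells equal their ideal signs. Excluding event 3 ensures that the client's component $z_0$ vanishes near every client query. Excluding events 2 and 4 ensures that the real server equals $z_0/2$ near every server query. By induction over the operations, the two runs coincide.

**The output.** Let $\hat w$ be the ideal output, which is independent of $v$. By (4),

$$X=\frac1K\sum_l\|\nabla\Phi_{v_l}(\hat w_l/\ell)\|^2$$

lies in $[0,2]$ and has mean 1. Hence $\Pr(X\ge1/2)\ge1/3$. On this event, (7) and Lemma C.3 give

$$\|\nabla F_v(\hat w)\|\ge\frac{\alpha\theta}{\ell}\big(2^{-1/2}-e^{-\Lambda}\big)\ge\frac{c\,\varepsilon_3}{\Lambda^2}.$$

The real output satisfies this bound with probability at least $1/3-1/12=1/4$. By averaging, the same is true for some fixed $v$. ∎

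The two runs use functions that agree in a neighbourhood of every query. The theorem therefore also holds if queries return derivatives of all orders.

### C.5 Allow Unlimited Local Queries

**Theorem C.7.** Assume (1). For every locally unbounded $(b,Q)$-protocol, there is an instance satisfying Assumptions B.1–B.4 on which $\|\nabla F(\hat w)\|\ge c\,\varepsilon_2/\Lambda^2$ with probability at least $1/4$.

*Proof:* Take $n=1$, so that $v_l\in\{\pm1\}^2$, and set

$$\ell=2\max\big\{\theta,\ (\gamma\theta/(L\sqrt K))^{1/2}\big\}.$$

A sample consists only of $\zeta$. The client outputs

$$z_0=0,\qquad z_l=\theta(\sin y_l,\cos y_l,0,\dots,0),\qquad z_*=\zeta.$$

The server is (3) with $D_l(x)=v_{l,1}\varphi(x_1)+v_{l,2}\varphi(x_2)$. Every sample loss equals $\gamma\theta K^{-1/2}\sum_l\Phi_{v_l}(y_l)$. The assumptions follow from (4) and Lemma C.1. By (2),

$$\frac{\gamma\theta}{\ell}=\frac12\min\big\{\gamma,(L\gamma\theta\sqrt K)^{1/2}\big\}\ge\frac{c\,\varepsilon_2}{\Lambda^2}.$$

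The client does not depend on $v$. Define the ideal run by replacing the server with $z_0/2$. At a fixed $z$, the value $U(z)$ is a sum of independent signs whose squared coefficients total at most 8. By Lemma C.1 and Hoeffding's inequality, the runs differ with probability at most

$$Q2^{-k}+2Qe^{-\Lambda^2/16}\le1/12.$$

The output argument of Theorem C.6 completes the proof. ∎

## D Convergence Analysis

### D.1 Define the Compression Error

Use the grid with $2^b$ equally spaced levels in each coordinate of $[-1,1]^k$. Let $\mathcal Q$ round each coordinate independently and without bias to an adjacent level. The spacing is at most $4\cdot2^{-b}$, so $\mathbb E\|\mathcal Qz-z\|^2\le4\rho^2$.

Put $\tilde f_\xi(z)=\mathbb E_{\mathcal Q}f_\xi(\mathcal Qz)$. Lipschitz continuity and, when $H<\infty$, Taylor's inequality give

$$|f_\xi-\tilde f_\xi|\le\min\{2\rho,2H\rho^2\}=2G\rho=:\nu. \tag{8}$$

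The function $\tilde f_\xi$ is the multilinear interpolant of $f_\xi$ on the grid. Its partial derivatives are bounded by 1, so $f_\xi-\tilde f_\xi$ is $2\sqrt k$-Lipschitz on the cube.

We use the centred loss reply

$$Y(w)=f_\xi(\mathcal Qh_\xi(w))-f_\xi(1,\dots,1),\qquad |Y(w)|\le2\sqrt k.$$

Each protocol below sends at most one quantized embedding per sample.

### D.2 Lemmas

**Lemma D.1. Inexact Descent.** Suppose a routine returns, at every $w$, a vector $g$ with $\mathbb E\|g-\nabla F(w)\|^2\le s^2$. For any $\varepsilon>0$, $T=\lceil L\sqrt k/\varepsilon^2\rceil$ calls suffice to obtain $\mathbb E\|\nabla F(\hat w)\|^2\le4\varepsilon^2+s^2$.

*Proof:* The update $w^{t+1}=w^t-g^t/L$ satisfies

$$F(w^{t+1})\le F(w^t)-\frac{\|\nabla F(w^t)\|^2}{2L}+\frac{\|g^t-\nabla F(w^t)\|^2}{2L}.$$

Sum over $t<T$, use $\sup F-\inf F\le2\sqrt k$, and output a uniformly chosen $w^t$. $\square$

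Each routine first moves $w$ by a uniform random vector in the ball of radius $\varepsilon/L$. This changes $\nabla F$ by at most $\varepsilon$. By the theorems of Rademacher and Fubini, we may then assume that the Jacobian $J=Dh_\xi(w)$ exists for almost every $\xi$.

**Lemma D.2. Zeroth-Order Estimation in a Subspace.** Let $\dim V\le m$ with $m\ge1$. Let $u\sim\mathcal N(0,P_V)$ and $\mu=\varepsilon/(L\sqrt m)$. Define

$$g_V=\frac1\mu\mathbb E[Y(w+\mu u)u],\qquad \Delta_V=\frac1\mu\mathbb E\big[(f_\xi-\tilde f_\xi)(h_\xi(w+\mu u))\,u\big].$$

Then

$$\|P_V\nabla F(w)-g_V-\Delta_V\|\le\varepsilon,\qquad \|\Delta_V\|\le\frac{L\nu\sqrt m}{\varepsilon}.$$

One draw of $Y(w+\mu u)u/\mu$ has second moment at most $4kL^2m^2/\varepsilon^2$.

*Proof:* Gaussian integration by parts gives $g_V+\Delta_V=P_V\mathbb E\nabla F(w+\mu u)$. This is within $L\mu\sqrt m=\varepsilon$ of $P_V\nabla F(w)$. For a unit vector $x$, (8) gives $|\langle\Delta_V,x\rangle|\le\nu\,\mathbb E|\langle u,x\rangle|/\mu\le\nu/\mu$. The moment bound follows from $|Y|\le2\sqrt k$. $\square$

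**Lemma D.3. Backpropagation Error.** Let $M=\mathbb E J^\top J$, so that $M\preceq I$ and $\operatorname{tr}M\le k$. Put

$$g_0=\begin{cases}\mathbb E\,J^\top\nabla f_\xi(\mathcal Qh_\xi(w)),&H\rho<1,\\ 0,&H\rho\ge1.\end{cases}$$

Then $\langle\nabla F(w)-g_0,x\rangle^2\le4G^2\,x^\top Mx$ for every $x$.

*Proof:* If $H\rho<1$, dominated convergence gives $\nabla F(w)=\mathbb E J^\top\nabla f_\xi(h_\xi(w))$. Hence

$$|\langle\nabla F(w)-g_0,x\rangle|\le H\,\mathbb E\big[\|\mathcal Qh_\xi(w)-h_\xi(w)\|\,\|Jx\|\big]\le2H\rho\sqrt{x^\top Mx}.$$

Otherwise $G=1$. Divide the inequality $|F(w+tx)-F(w)|\le\mathbb E\|h_\xi(w+tx)-h_\xi(w)\|$ by $t$ and let $t\downarrow0$. This gives $|\langle\nabla F(w),x\rangle|\le\mathbb E\|Jx\|\le\sqrt{x^\top Mx}$. $\square$

**Lemma D.4. Spectral Cut.** Suppose $B\succeq0$ and $\langle\Delta,x\rangle^2\le x^\top Bx$ for all $x$. Let $W$ be spanned by the top $j\ge0$ eigenvectors of a symmetric matrix $\hat B$. Then

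$$\|(I-P_W)\Delta\|^2\le\frac{\operatorname{tr}B}{j+1}+2\|B-\hat B\|.$$

*Proof:* We may assume that $(I-P_W)\Delta\ne0$. Let $x$ be the unit vector in this direction. By Weyl's inequality,

$$x^\top Bx\le\lambda_{j+1}(\hat B)+\|B-\hat B\|\le\lambda_{j+1}(B)+2\|B-\hat B\|.$$

Finally, $\lambda_{j+1}(B)\le\operatorname{tr}B/(j+1)$. $\square$

### D.3 Combine the Two Estimators

**Algorithm 1.** One gradient estimate at $w$, with parameters $\varepsilon,m,N$. Each average uses $N$ fresh samples.

1. The client averages $J^\top J$ to obtain $\hat M$. Let $V$ be spanned by its top $m$ eigenvectors.
2. If $H\rho<1$, it averages $J^\top\nabla f_\xi(\mathcal Qh_\xi(w))$ to obtain $\hat g_0$. Otherwise $\hat g_0=0$.
3. It averages the estimator of Lemma D.2 to obtain $\hat g_V$. If $m=0$, it sets $\hat g_V=0$.
4. It returns $g=\hat g_V+(I-P_V)\hat g_0$.

**Theorem D.5.** Under Assumptions B.1–B.3, there is a $(b,Q)$-protocol with error at most $C\varepsilon_3$ and $Q\le Ck^{7/2}L^3\varepsilon_3^{-10}$.

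*Proof:* Put $\varepsilon=\varepsilon_3$ and $N=\lceil16k^3L^2/\varepsilon^8\rceil$. If $\varepsilon=G$, take $m=0$. Lemma D.3 gives $\mathbb E\|g-\nabla F\|^2\le4G^2+1/N\le5\varepsilon^2$.

Otherwise take $m=\min\{d,\lceil kG^2/\varepsilon^2\rceil\}$. Then $m\le d$ and $m\le2kG^2/\varepsilon^2$. Whichever of the other two terms attains the minimum defining $\varepsilon_3$, we obtain $L\nu\sqrt m\le3\varepsilon^2$. Therefore

$$\begin{aligned}
\mathbb E\|g-\nabla F\|^2
&\overset{1)}=\mathbb E\|\hat g_V-P_V\nabla F\|^2+\mathbb E\|(I-P_V)(\hat g_0-\nabla F)\|^2\\
&\overset{2)}\le16\varepsilon^2+\frac{4kL^2m^2}{N\varepsilon^2}+\frac1N+\mathbb E\|(I-P_V)(g_0-\nabla F)\|^2\\
&\overset{3)}\le18\varepsilon^2+4\varepsilon^2+8\sqrt{k/N}\ \le\ C\varepsilon^2,
\end{aligned}$$

where 1) uses orthogonality, and 2) separates bias from variance conditionally on $V$ and applies Lemma D.2.

For 3), the last expectation is zero if $m=d$. Otherwise Lemmas D.3 and D.4 bound it by $4G^2(k/m+2\,\mathbb E\|M-\hat M\|)$. Here $G^2k/m\le\varepsilon^2$, and $\mathbb E\|M-\hat M\|\le\sqrt{k/N}$ because $\|J^\top J\|_{\mathrm F}^2\le k$.

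Lemma D.1 completes the proof, with $O(NT)$ operations in total. ∎

Since $\varepsilon_3\ge G\sqrt\rho$, this budget has $\log Q=O(b+\log(kL/G))$. Theorems C.6 and D.5 thus match up to a factor $O((b+\log(kL/G))^2)$ whenever $k\ge C(b+\log(kL/G))^2$.

### D.4 Reach the Square-Root Floor

The pad in Section C is secure only until two visited cells share a name. The second part of the next theorem shows that searching for such collisions helps on every instance.

**Theorem D.6.** Suppose Assumptions B.1–B.3 hold, and put $\lambda=\log(2kL/\varepsilon_2)$. Each of the following is achievable with $Q\le(2kL/\varepsilon_2)^C$.

1. Under Assumption B.4, a $(b,Q)$-protocol has error at most $C\varepsilon_2$.
2. Without Assumption B.4, a locally unbounded $(b,Q)$-protocol has error at most $C\lambda\varepsilon_2$. It makes at most $e^{Ck\lambda}$ client queries.

*Proof:* Put $\varepsilon=\varepsilon_2$, and define $N$ from $\varepsilon$ as in Theorem D.5. The case $\varepsilon=G$ is handled as in that proof. We may therefore assume $\varepsilon^2=LG\rho\sqrt k$, so that $L\nu=2\varepsilon^2/\sqrt k$.

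**Part 1.** For each sample, let $V$ be the row space of $J$. It has dimension at most $k$. It contains $\nabla(f_\xi\circ h_\xi)(w)$, because the derivative in a direction $x$ has size at most $\|Jx\|$.

Apply Lemma D.2 to this single sample, with $m=k$. The resulting estimator has bias at most $3\varepsilon$ and second moment at most $4k^3L^2/\varepsilon^2$. Average it over $N$ samples and apply Lemma D.1.

**Part 2.** Form the subspace of Algorithm 1 with dimension $m_0=\min\{d,\lceil kG^2/\varepsilon^2\rceil\}$. As above, $\hat g_0$ estimates the gradient on its orthogonal complement with mean squared error $O(\varepsilon^2)$. We now halve the remaining subspace repeatedly.

Let the current subspace $V$ have dimension $m\ge1$, and take $u,\mu$ as in Lemma D.2. Partition $[-1,1]^k$ into $N_c$ boxes of diameter at most $\varepsilon\mu/(2\sqrt k)$. Since $m\le2k/\varepsilon^2$, we can arrange that $\log N_c\le Ck\lambda$. Let $Z$ be the centre of the box containing $h_\xi(w+\mu u)$, and define

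$$\bar u=\mathbb E[u\mid\xi,Z],\qquad B=\mathbb E\,\bar u\bar u^\top,\qquad \Delta'=\frac1\mu\mathbb E\big[(f_\xi-\tilde f_\xi)(Z)\,\bar u\big].$$

Lipschitz continuity gives $\|\Delta'-\Delta_V\|\le\varepsilon$. By (8) and Cauchy–Schwarz,

$$\langle\Delta',x\rangle^2\le\frac{\nu^2}{\mu^2}\,x^\top Bx=\frac{4\varepsilon^2m}{k}\,x^\top Bx. \tag{9}$$

*Bound the trace.* Fix $\xi$, and consider a box of probability $p>0$. Jensen's inequality gives $e^{\langle x,\bar u\rangle}\le e^{\|x\|^2/2}/p$ for every $x$. Taking $x=\bar u$ yields $\|\bar u\|^2\le2\log(1/p)$. Averaging over boxes and samples,

$$\operatorname{tr}B\le2\log N_c\le Ck\lambda. \tag{10}$$

*Estimate $B$ from collisions.* Draw a fresh sample and a direction $u$. On the same sample, try up to $N_1$ further independent directions. Let $u'$ be the first one whose embedding falls in the same box, or zero if there is none. This step uses only client queries.

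Given $\xi$ and a box of probability $p$, the vectors $u$ and $u'$ are independent. The mean of $u'$ is $(1-(1-p)^{N_1})\bar u$. Since $\mathbb E\|u\|^4\le3m^2$ and $p(1-p)^{2N_1}\le1/N_1$, Cauchy–Schwarz gives

$$\|B-\mathbb E\,uu'^\top\|\le\mathbb E\big[(1-p)^{N_1}\|\bar u\|^2\big]\le\sqrt3\,m\sqrt{N_c/N_1}.$$

Conditional independence and Jensen's inequality also give $\mathbb E\|uu'^\top\|_{\mathrm F}^2\le3m^2$.

Take $N_1=12m^4N_c$. Average $uu'^\top$ over $12m^4$ samples and symmetrize. The result $\hat B$ satisfies $\mathbb E\|B-\hat B\|\le1/m$.

*Halve the subspace.* Let $V'\subset V$ be spanned by the top $\lfloor m/2\rfloor$ eigenvectors of $\hat B$, viewed as an operator on $V$. Lemma D.4, (9) and (10) give

$$\mathbb E\|(P_V-P_{V'})\Delta'\|^2\le\frac{4\varepsilon^2m}{k}\Big(\frac{Ck\lambda}{m}+\frac2m\Big)\le C\lambda\varepsilon^2.$$

By Lemma D.2, $(P_V-P_{V'})\hat g_V$ therefore estimates $(P_V-P_{V'})\nabla F$ with mean squared error at most $C\lambda\varepsilon^2$. Keep this component and continue with $V'$.

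The subspace becomes zero after $O(\lambda)$ stages. The retained components are mutually orthogonal, so the total mean squared error is $O(\lambda^2\varepsilon^2)$. Lemma D.1 gives the error bound. Only the collision search exceeds a polynomial budget, and it uses $e^{O(k\lambda)}$ client queries. ∎

## E Comparison with the State of the Art

**Compressed VFL.** The guarantees of Castiglia et al. [2] and Wang et al. [1] have a floor proportional to the server's curvature times the compression error. We know of no earlier matching bounds that also account for the smoothness of the objective and for the two dimensions. The first term of $\varepsilon_3$ corresponds to backpropagation through the compressor. The last corresponds to zeroth-order estimation in all parameters, the approach of ZOO-VFL [3]. The middle term can be smaller than both by a polynomial factor.

Valdeira et al. [4] remove the floor on a finite data set through error feedback. Their decoded embeddings gain precision over repeated visits. Definition B.5 charges for this accumulated precision, so the two results are consistent.

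**Inexact function values.** Singer and Vondrák [5] and Risteski and Li [6] prove lower bounds for convex optimization with corrupted values. The closest nonconvex work is that of Jin et al. [7]. They determine the tolerable error for finding second-order stationary points, and they separate polynomial from exponential query budgets.

Hiding a direction by concentration and using a periodic objective come from this line of work. Our square-root terms use these ideas together with standard Gaussian smoothing [8]. Those oracles reveal no exact inner model. The main new ingredient here is the padded client (6), which hides the direction even from its own exact derivatives and produces the exponent $1/3$. Its random cells adapt Poisson sampling [13] and are related to the random partitions of unity of Lee and Naor [14].

**Guided zeroth-order estimation.** Choosing a subspace from a covariance of derivatives is the active subspace method [9]. Surrogate gradients guide finite differences in [10], and Yang and Aamodt [11] use this idea for quantized networks. See also [12] for zeroth-order correction of partial gradient information. Algorithm 1 belongs to this family, and Theorem C.6 shows that its floor is optimal up to logarithms.

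**Limitations.** The matching bounds concern a population objective, one client and a fixed server that answers local queries. The lower bounds require a wide embedding, as in (1), and their instances are not standard network architectures. They do not cover a server that transmits its whole model. We have not optimized the logarithmic factors or the polynomial query budgets, and we make no privacy claim.
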